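\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\dist}{{\rm dist\,}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Orders that force weak convergence]{Orders that force weak convergence of consecutive projections and of greedy steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a condition on the order alone under which consecutive projections onto any $K$ intersecting closed convex sets in a Hilbert space, and greedy steps with respect to any $K$ dictionaries, converge weakly. It holds for almost every trajectory of every stationary process. It also holds if complete cycles of bounded length have positive lower density, or if the gaps between the visits to each set are $O(\log n)$. For $K\ge4$ no smaller count of cycles can replace positive density, and the orders that force weak convergence form a meager set. For $K\ge5$ weak convergence can fail with gaps $(\log n)^{C^{\log^* n}}$. The last result rests on a simulation of many orthogonal projections by short products of four.
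\end{abstract}

\maketitle

\section*{Introduction}

All Hilbert spaces below are real; we write $\la\cdot,\cdot\ra$ for the scalar product and $|\cdot|$ for the norm. An \emph{order} is a sequence $i(1),i(2),\dots$ of letters from $\{1,\dots,K\}$ in which every letter occurs infinitely often.

Suppose the closed convex sets $A_1,\dots,A_K$ in a Hilbert space $H$ have a nonempty intersection $A$, and let $P_j$ be the metric projection onto $A_j$. An order and a point $x_0\in H$ generate the sequence
\begin{equation}\label{pr}
x_n=P_{i(n)}x_{n-1}.
\end{equation}
The same order generates greedy residuals. Let $D_1,\dots,D_K$ be sets of unit vectors, called dictionaries, such that $\sup_{g\in D_j}\la x,g\ra$ is attained whenever it is positive. Put
\begin{equation}\label{gr}
x_n=x_{n-1}-\la x_{n-1},g_n\ra g_n,
\end{equation}
where $g_n$ maximizes $\la x_{n-1},g\ra$ over $D_{i(n)}$, and $g_n=0$ if the supremum is not positive. In this case $A_j$ stands for the cone $\{y:\la y,g\ra\le0\text{ for all }g\in D_j\}$, and again $A=\bigcap A_j$.

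For subspaces, (\ref{pr}) converges weakly in every order \cite{AA}, though not always in norm \cite{P}, \cite{KM}, \cite{KP}. For convex sets norm convergence fails already when $K=2$ \cite{H}, \cite{K08}. Weak convergence holds when $K\le3$, or when the sets have a common weak internal point \cite{DR}. Borodin and Kopeck\'a \cite{BK22} derived these facts from the structure of the set of weak limit points, found the same structure for (\ref{gr}), and asked about weak convergence in general.

We call an order \emph{good} if both (\ref{pr}) and (\ref{gr}) converge weakly to a point of $A$ for all sets, dictionaries and starting points.

\begin{problem}\label{problem1}
Which orders are good?
\end{problem}

Periodic orders are good \cite{Bre}, \cite{BK22}, and the argument covers orders with bounded gaps \cite{DR}, \cite{BK23}. We know of no earlier condition on the order that goes beyond bounded gaps and applies to arbitrary convex sets. For independent, uniformly distributed letters, a supermartingale argument as in \cite{CP} gives almost sure weak convergence. That argument uses independence, and its exceptional set depends on the sets and on $x_0$. For subspaces \cite{MCB}, \cite{Th} and for quasi-symmetric sets \cite{K25}, convergence holds on a set of orders that has full measure and is also residual.

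In Section~\ref{sec:good} we show that an order is good if a certain dyadic sum, formed by looking back from the time $m$, stays away from zero. This gives weak convergence for every stationary random order, with no independence, mixing or symmetry assumed. The exceptional null set does not depend on the sets. It also gives weak convergence when short complete cycles have positive lower density, and when the gaps are $O(\log n)$.

The remaining sections show how little can be added. The density condition is sharp for every $K\ge4$, and the generic order in the sense of Baire is not good (Section~\ref{sec:four}). In particular, both questions of \cite{BK22} need a condition on the order. For $K\ge5$ the logarithm cannot be raised to the power $C^{\log^*n}$, which grows more slowly than any iterated logarithm (Section~\ref{sec:gaps}). We do not obtain a characterization of all good orders.

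\section{Orders with many short cycles}\label{sec:good}

For $n\ge0$, let $\ell(n)$ be the least $\ell$ such that $i(n+1),\dots,i(n+\ell)$ contains all $K$ letters. Put $I_k(m)=\{n\ge0: 2^k\le m-n<2^{k+1}\}$ and
$$
S(m)=\sum_{k\ge0}\Big(2^{-k}\sum_{n\in I_k(m)}\frac1{\ell(n)^2}\Big)^{1/2}.
$$
Sums of this form, taken forward from time zero, occur in the theory of the weak greedy algorithm \cite[Ch.~2]{T}, which builds on an argument of Jones \cite{J}. That argument needs symmetry. Run backward in time, it needs none.

\begin{theorem}\label{theorem1}
If $\liminf_{m\to\infty}S(m)>0$, then the order is good. For the sequence (\ref{pr}) we have, moreover, $\dist(x_m,A_j)\to0$ for every $j$.
\end{theorem}

\begin{proof}
Let $\rho_j(x)=\dist(x,A_j)$ for (\ref{pr}), and $\rho_j(x)=\max\{0,\sup_{g\in D_j}\la x,g\ra\}$ for (\ref{gr}). In both cases $\rho_j$ is convex and $1$-Lipschitz, it vanishes exactly on $A_j$, and
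$$
d_n:=|x_n-x_{n-1}|=\rho_{i(n)}(x_{n-1}).
$$
For every $z\in H$ we have $\la x_{n-1}-x_n,z-x_n\ra\le d_n\rho_{i(n)}(z)$. For (\ref{pr}) this follows from $\la x_{n-1}-x_n,P_{i(n)}z-x_n\ra\le0$, and for (\ref{gr}) from $\la g_n,x_n\ra=0$. Hence
\begin{equation}\label{key}
|x_n-z|^2\le|x_{n-1}-z|^2-d_n^2+2d_n\rho_{i(n)}(z).
\end{equation}
Inequalities of this kind are standard in online learning, see \cite{CDKSS}.

Taking $z\in A$, we see that $|x_n-z|$ does not increase and that $(d_n)\in\ell_2$. The numbers $r_n=\max_j\rho_j(x_n)$ are thus bounded by $R=\dist(x_0,A)$.

If $l>n$ and $i(l)=j$, then $\rho_j(x_n)\le|x_n-x_{l-1}|+d_l$. Therefore
$$
a_n:=\frac{r_n}{\ell(n)}\le\sup_{L\ge1}\frac{d_{n+1}+\dots+d_{n+L}}{L}.
$$
The Hardy--Littlewood maximal operator is bounded on $\ell_2$, so $(a_n)\in\ell_2$.

Now let $n<m$. Summing (\ref{key}) with $z=x_n$ over the steps $n+1,\dots,m$ gives $|x_m-x_n|^2\le2r_n\sum_{n<l\le m}d_l$. Consequently
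\begin{equation}\label{back}
r_m^2\le2r_n^2+2|x_m-x_n|^2\le r_n\Big(2R+4\sum_{n<l\le m}d_l\Big).
\end{equation}
Fix $m$. Let $\alpha_k$ and $\gamma_k$ be the $\ell_2$-norms of $(a_n)$ and of $(d_{n+1})$ over $n\in I_k(m)$, and let
$$
\beta_k=2^{-k/2}\Big(2R+4\sum_{j\le k}\sum_{n\in I_j(m)}d_{n+1}\Big)
\le 2R\,2^{-k/2}+4\sum_{j\le k}2^{(j-k)/2}\gamma_j.
$$
By Young's convolution inequality, $\|\beta\|_2\le B$ with $B$ independent of $m$. For $n\in I_k(m)$, (\ref{back}) gives $r_m^2/\ell(n)\le a_n2^{k/2}\beta_k$. Hence
$$
r_m^2S(m)\le\sum_k\alpha_k\beta_k.
$$

We show that the right-hand side tends to zero. Fix $N$ and let $m>2N$. The blocks $I_k(m)$ that miss $[0,N)$ contribute at most $B(\sum_{n\ge N}a_n^2)^{1/2}$. At most two blocks meet $[0,N)$. For these $\alpha_k\le\|a\|_2$ and $2^k>m/4$, so
$$
\beta_k\le2m^{-1/2}\Big(2R+4\sum_{l\le m}d_l\Big)\to0\qquad(m\to\infty),
$$
because $(d_l)\in\ell_2$. As $N$ was arbitrary, $r_m^2S(m)\to0$.

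Thus $r_m\to0$. The functions $\rho_j$ are weakly lower semicontinuous, so all weak limit points of $(x_m)$ lie in $A$. If $w,w'$ are two of them, then $|x_m-w|^2-|x_m-w'|^2$ converges. Hence so does $\la x_m,w-w'\ra$, and $w=w'$.
\end{proof}

\begin{corollary}\label{cor1.1}
An order is good in each of the following cases:
\begin{itemize}
\item[(i)] for some $L$ the set $\{n:\ell(n)\le L\}$ has positive lower density;
\item[(ii)] $\ell(n)=O(\log n)$;
\item[(iii)] for some $L$ and $C$ the set $\{n:\ell(n)\le L\}$ meets $[m,m+C\log^2m]$ for all large $m$.
\end{itemize}
\end{corollary}

\begin{proof}
A nonempty block has $2^k\le m$. Hence $S(m)^2\ge m^{-1}\sum_{n<m}\ell(n)^{-2}$, which gives (i). In the cases (ii) and (iii), each term of $S(m)$ with $\sqrt m\le2^k\le m/4$ is at least $c/\log m$ for large $m$, with a fixed $c>0$. The number of these terms is of order $\log m$.
\end{proof}

So it suffices to run through $1,\dots,K$ once in about $\log^2n$ steps. All the other letters may be arbitrary.

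\begin{corollary}\label{cor1.2}
Let $(i(n))$ be a stationary random sequence in $\{1,\dots,K\}$. With probability one, for all convex sets with a common point, all dictionaries and all starting points, the sequences (\ref{pr}) and (\ref{gr}) converge weakly. The limit belongs to every $A_j$ whose letter occurs.
\end{corollary}

\begin{proof}
For $J\subset\{1,\dots,K\}$ and $L\in\NN$, let $E$ be the event $\{i(1),\dots,i(L)\}=J$. By Birkhoff's theorem, the set of $n$ with $\{i(n+1),\dots,i(n+L)\}=J$ almost surely has a density. This density equals the conditional probability of $E$ given the invariant $\sigma$-field, so it is positive almost surely on $E$. Every trajectory belongs to some $E$ for which $J$ is the set of all its letters. We apply Corollary~\ref{cor1.1}(i) to the alphabet $J$.
\end{proof}

\section{Excursions away from zero}\label{sec:exc}

Our examples share one ingredient: a sequence of projections onto half-spaces which, in the weak topology, leaves zero and returns to it infinitely often. The half-spaces come in three colours, and each half-space contains the points at which its colour is used later. From now on $\delta_k=2^{-k}/1000$.

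We begin with the part of the motion that the weak topology sees. A \emph{path} is a finite sequence of vectors, its \emph{nodes}. A \emph{step} goes from a node $w$ to the next node $w'\ne w$, and we identify it with the vector $w'-w$.

\begin{lemma}\label{lemma1}
In a separable Hilbert space there are a vector $w^*$ with $|w^*|\ge1/4$, pairwise orthogonal vectors $z_k$, and paths numbered $k=1,2,\dots$ in the ball of radius $1/2$. Each path begins with $0,w^*$. The steps have colours from $\{1,2,3\}$, and the following holds.
\begin{itemize}
\item[(i)] $\la v,w\ra\ge0$ if $v$ is a step and $w$ is an end of $v$, or an end of a later step of the same colour in the same or in a later path.
\item[(ii)] $z_k$ is orthogonal to the nodes of all other paths, and $\la v,z_k\ra\ge0$ for the steps $v$ of path $k$.
\item[(iii)] Path $k$ ends at $z_k+o_k$, where $o_k\perp z_k$ and $|o_k|\le\delta_k/4$. If $\la v,z\ra\ge0$ for every step $v$ that occurs in all but finitely many paths, then $\la o_k,z\ra\le0$ for all $k$.
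\end{itemize}
\end{lemma}

\begin{proof}
1. \emph{A tree.} Let $b_0,b_1,\dots$ be the standard basis of $\ell_2$. Put $L_k=k+3$, $s_1=1$, $s_{k+1}=s_k+2L_k$. The trunk is $\{sb_0:s\ge0\}$, and branch $k$ is
$$
\{(s_k+\sigma)b_0+\sigma b_k:0\le\sigma\le L_k\}.
$$
Cut this tree into edges directed away from $0$, finitely many in each bounded part. We do it so that the integer points of the trunk are vertices and the squared lengths of all edges add up to at most $1/10$.

The Gaussian kernel is positive definite. Hence there are unit vectors $\gamma(t)$, indexed by the vertices and spanning a Hilbert space $\Gamma$, with $\la\gamma(s),\gamma(t)\ra=e^{-|s-t|^2}$. (A Gaussian curve is used in a related way in \cite{BT}.) Along the trunk, $\gamma(t)$ tends weakly to zero. Put $\xi(t)=R(t)\gamma(t)$, where $R(0)=1/4$ and $R(s')=R(s)e^{2|s'-s|^2}$ for each edge $[s,s']$. Then $R<1/3$. If $\la s'-s,t-s\ra\ge0$, then $|s'-t|^2\le|s-t|^2+|s'-s|^2$, and so
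\begin{equation}\label{gauss}
\la\xi(s')-\xi(s),\xi(t)\ra>0.
\end{equation}

Number the edges $1,2,\dots$ group by group, each group in its natural order: trunk $[0,s_1]$, trunk $[s_1,s_2]$, branch $1$, trunk $[s_2,s_3]$, branch $2$, and so on. If edge $j$ is $[s,s']$, put $\xi_j=\xi(s)$ and $\Delta_j=\xi(s')-\xi(s)$.

Call a pair $j\le\nu$ \emph{exceptional} if, for some $k$, edge $j$ lies in the trunk $[s_k,s_{k+1}]$ and edge $\nu$ lies in branch $k$. For every other pair $j\le\nu$, (\ref{gauss}) applies to edge $j$ and to both ends $t$ of edge $\nu$. When edge $j$ lies in branch $k$ and edge $\nu$ does not, this uses $s_{k+1}-s_k=2L_k$. Hence there are numbers $1>\mu_1\ge\mu_2\ge\dots>0$ such that
$$
\la\Delta_j,\xi\ra\ge\mu_\nu,\qquad\la\xi(0),\xi\ra\ge\mu_\nu\qquad\text{for }\xi\in[\xi_\nu,\xi_\nu+\Delta_\nu]
$$
whenever $j\le\nu$ is not exceptional.

2. \emph{The paths.} For every edge $j$, add to $\Gamma$ an orthogonal plane containing three unit vectors $\pi^j_l$ with sum zero. The lower indices and the colours are read modulo $3$. Put $\sigma^j_0=0$, $\sigma^j_1=-\pi^j_2$, $\sigma^j_2=\pi^j_1$, so that $\sigma^j_{l+1}-\sigma^j_l=-\pi^j_{l+2}$.

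Let $N_0=1$, and choose increasing multiples $N_j\ge6$ of $3$ so large that
$$
\kappa_j=\Big(\frac{\mu_j}{2N_j}\Big)^{1/2},\quad\theta_j=\frac4{N_j\kappa_j}
\qquad\text{satisfy}\qquad\theta_j^2\le\frac{4^{-j}\mu_j}{100N_{j-1}}.
$$
Then $\kappa_j\le\theta_j$ and $\Theta_j:=2\sum_{\nu>j}\theta_\nu^2\le\mu_{j+1}/(100N_j)$. The nodes of edge $j$ are
$$
w(j,l)=\xi_j+\frac l{N_j}\Delta_j+\kappa_j\sigma_l^j+\sum_{\nu>j}\theta_\nu\pi^\nu_l,\qquad0\le l<N_j,
$$
where the last sum is omitted if the edge lies in a branch. For the last edge of a branch we also allow $l=N_j$. All nodes have norm at most $1/2$.

Path $k$ consists of $0$, the nodes of the trunk edges in $[0,s_k]$, and the nodes of branch $k$. Put $w^*=w(1,0)$. The first step gets colour $1$, and the step leaving $w(j,l)$ gets colour $l+2$. Thus a node $w(\nu,l)$ can be an end of a step of colour $c$ only if $l\not\equiv c$.

3. \emph{Proof of} (i). A step of colour $c$ leaving a node of edge $j$ has the form
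$$
v=\Delta_j/N_j-\kappa_j\pi_c^j+\sum_{\nu>j}v^\nu,
$$
where $v^\nu$ lies in plane $\nu$ and $|v^\nu|\le2\theta_\nu$. Let $w=w(\nu,l)$ be as in (i); the case $w=0$ is trivial.

If $\nu<j$, then edge $\nu$ lies in the trunk, by the numbering of the edges. Since $\la\pi_c^j,\pi_l^j\ra=-1/2$,
$$
\la v,w\ra\ge-1/N_j+\kappa_j\theta_j/2-\Theta_j\ge0.
$$
If $\nu=j$, then $\la v,w\ra\ge\mu_j/N_j-\kappa_j^2-\Theta_j\ge0$. If $\nu>j$, the pair is not exceptional, because branch $k$ is used only in path $k$ and the trunk $[s_k,s_{k+1}]$ only in later paths. Hence $\la v,w\ra\ge\mu_\nu/N_j-\Theta_{\nu-1}\ge0$. Finally, for the first step we have $\la w^*,w\ra\ge\mu_\nu-\Theta_{\nu-1}\ge0$.

4. \emph{Proof of} (ii) \emph{and} (iii). Let $p$ be the tip of branch $k$, $L=L_k$ and $p'=(s_k+L)b_0$. Path $k$ ends at $\xi(p)$. Put
$$
o_k=R(p)e^{-L^2}\gamma(p'),\qquad z_k=\xi(p)-o_k.
$$
Then $|o_k|\le\delta_k/4$, and $z_k\perp\gamma(t)$ whenever $t\perp b_k$. This gives all the orthogonality claims. For the vertex $t=(s_k+\sigma)b_0+\sigma b_k$,
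$$
\la\xi(t),z_k\ra=R(t)R(p)e^{-2(L-\sigma)^2}(1-e^{-2L\sigma}).
$$
This increases with $\sigma$, and (ii) follows.

Let $z$ be as in (iii). For a trunk edge $j$ we have $w(j,3)-w(j,0)=3\Delta_j/N_j$, so $\la\Delta_j,z\ra\ge0$. Thus $\la\xi(t),z\ra$ does not decrease along the trunk. It tends to zero, hence $\la\gamma(p'),z\ra\le0$.
\end{proof}

Next we add a weakly null component, which turns the steps into projections. An \emph{excursion} is a finite sequence of vectors, its \emph{states}. The \emph{moves} between consecutive states of all excursions are numbered $t=1,2,\dots$ in turn. Move $t$ goes from $y_t^-$ to $y_t^+$, and $h_t$ is the unit vector in the direction of $y_t^--y_t^+$.

\begin{lemma}\label{lemma2}
In a separable Hilbert space $X\ni w^*$ there are orthonormal sequences $(e_k)$ and $(e_k')$ orthogonal to $w^*$, excursions $k=1,2,\dots$ in the unit ball, and colours $c(t)\in\{1,2,3\}$ such that:
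\begin{itemize}
\item[(i)] $\la h_t,y_t^+\ra=0$, and $\la h_s,y_t^\pm\ra\le0$ if $s<t$ and $c(s)=c(t)$;
\item[(ii)] excursion $k$ starts at $e_k$, has a state $y$ with $\la y,w^*\ra=|w^*|^2$, and ends within $\delta_k$ of $e_k'$;
\item[(iii)] $\la h_t,e_k'\ra\le0$ and $\la h_t,e_{k+1}\ra\le0$ for the moves of the first $k$ excursions;
\item[(iv)] if $\la h_t,z\ra\le0$ for all $t$, then $\la y,z\ra\le\max\{0,\la e_k',z\ra\}$ for all states $y$ of excursion $k$.
\end{itemize}
We can also arrange either of the following:
\begin{itemize}
\item[(A)] $e_{k+1}=e_k'$ for all $k$;
\item[(B)] all the $e_k$ and $e_k'$ together are orthonormal, and $e_k'$ is orthogonal to the states of later excursions.
\end{itemize}
\end{lemma}

\begin{proof}
Add to the space of Lemma~\ref{lemma1} an infinite orthonormal supply of new vectors. The vector $e_1$ is new, and in case (B) so is every $e_k$. Excursion $k$ starts at $0+e_k$ and follows path $k$.

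Suppose we have reached $w+\beta e$, where $w$ is a node, $\beta>0$, and $e$ is either $e_k$ or a new vector. We call $e$ the \emph{reserve}. It is orthogonal to the nodes of path $k$ and of all later paths. Let $v$ be the step leaving $w$. We make $2n$ moves, all of the colour of $v$.

(a) The first $n$ moves pass through $y_r=w^r+\beta_re$, where $w^r=w+rv/n$, $\beta_0=\beta$, and $\beta_r$ is the larger root of
$$
(\beta_{r-1}-\beta_r)\beta_r=\la v,w^r\ra/n.
$$
By Lemma~\ref{lemma1}(i), $0\le\la v,w^r\ra\le1/2$. If $n\ge4$ and $|y_{r-1}|\ge0.9$, then the root exists, $\beta_r\ge1/4$, and $0\le\beta_{r-1}-\beta_r\le2/n$. The vector
\begin{equation}\label{normal}
y_{r-1}-y_r=-v/n+(\beta_{r-1}-\beta_r)e
\end{equation}
is orthogonal to $y_r$ and has norm at most $3/n$.

(b) Take a new vector $e^+$ and put $\varphi_r=\pi r/(2n)$. The next $n$ moves pass through
$$
w+v+\beta_n(\cos\varphi_1)^r(e\cos\varphi_r+e^+\sin\varphi_r),\qquad r=1,\dots,n.
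$$
Here $h_t=e\sin\varphi_r-e^+\cos\varphi_r$ is orthogonal to $y_t^+$. After these moves the reserve is $e^+$.

The $2n$ moves decrease the squared norm by $O(1/n)$. We take $n=n(k)$ so large that all norms in excursion $k$ lie in $[1-\delta_k/2,1]$. The last state has the form $z_k+o_k+\beta e$. Define the unit vector $e_k'$ by $z_k+\beta e=\lambda_ke_k'$ with $\lambda_k>0$. Then $1-3\delta_k/4\le\lambda_k\le1$. This gives (ii), and we have (A) or (B), as chosen.

By Lemma~\ref{lemma1}(ii), a step $v$ of path $k$ has a nonnegative scalar product with every later reserve and with every $e_j'$, $j\ge k$. A reserve $e$ that has been replaced is orthogonal to all later states, and to all $e_j'$ and $e_{j+1}$ with $j\ge k$. The vector $e^+$ has a nonnegative scalar product with all of these. This proves (iii). It also proves (i) for the moves (b), since within the same rotation $\sin(\varphi_r-\varphi_{r'})\le0$ for $r'\ge r$.

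Consider a move (\ref{normal}) and a later state $y$. If $y$ belongs to the same step $v$, then $\la v,y\ra\ge\la v,w^r\ra$ and $\la e,y\ra\le\beta_r$. If $y$ belongs to a later step of the same colour, then $\la e,y\ra=0$, and $\la v,y\ra\ge0$ by Lemma~\ref{lemma1}(i). In both cases $\la y_{r-1}-y_r,y\ra\le0$, so (i) holds.

Let $z$ be as in (iv). Then $\la y,z\ra$ does not decrease along an excursion. In particular $\la v+\beta'e^+-\beta e,z\ra\ge0$ for each step $v$, with some $\beta,\beta'\in(0,1]$. Suppose $v$ occurs in all late paths, and let $k\to\infty$. The reserves tend weakly to zero, so $\la v,z\ra\ge0$. By Lemma~\ref{lemma1}(iii), $\la o_k,z\ra\le0$. The last state of excursion $k$ is $\lambda_ke_k'+o_k$, and (iv) follows.
\end{proof}

\section{Orders with few short cycles}\label{sec:four}

Call an order \emph{bad} if (\ref{pr}) does not converge weakly for some starting point and some closed convex cones with $A=\{0\}$. By Moreau's theorem, $I-P_j$ is the projection onto the polar cone of $A_j$. Hence $P_j$ is the greedy step for the dictionary of all unit vectors of that polar cone, as observed in \cite{BK22}. So a bad order also makes (\ref{gr}) diverge weakly, for dictionaries whose union lies in no half-space.

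We carry out the excursions with four cones. Each half-space is made to act much more slowly than the preceding ones, an idea that goes back to Hundal \cite{H}; see also \cite{K08}, \cite{B21}. Let $Z\subset X$ be a closed convex cone containing all states. Let $0<\eps_1\le1$ and
\begin{equation}\label{eps}
0<\eps_{t+1}\le\delta_t\eps_t/2,
\end{equation}
with equality if the moves $t$ and $t+1$ belong to the same excursion. In $X\oplus\RR$, define $B_4=X$ and
$$
B_c=\{(x,\eta):x\in Z,\ \eta\ge0,\ \eta\ge\eps_t\la x,h_t\ra\text{ whenever }c(t)=c\},\quad c=1,2,3.
$$

\begin{lemma}\label{lemma3}
For every move $t$ there is $n_t\le2/(\delta_t\eps_t^2)$, depending only on $t$ and $\eps_t$, such that $|(P_{B_4}P_{B_{c(t)}})^{n_t}y_t^--y_t^+|\le\delta_t$.
\end{lemma}

\begin{proof}
Let $x=y_t^++\alpha h_t\in[y_t^+,y_t^-]$ with $\alpha>\delta_t$. The projection of $(x,0)$ onto the half-space $\{\eta\ge\eps_t\la x,h_t\ra\}$ is
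$$
(y_t^++\alpha'h_t,\ \eps_t\alpha'),\qquad\alpha'=\alpha/(1+\eps_t^2).
$$
Its first component lies in $Z$. It satisfies the earlier inequalities of $B_{c(t)}$ by Lemma~\ref{lemma2}(i), and the later ones because $\eps_t\alpha'\ge\eps_{t+1}$. So it is the projection onto $B_{c(t)}$. Thus $P_{B_4}P_{B_{c(t)}}$ divides $\alpha$ by $1+\eps_t^2$. Initially $\alpha\le1$, and we stop as soon as $\alpha\le\delta_t$.
\end{proof}

Joining these products over the moves of excursion $k$, we get a word $\Omega_k$ in the letters $1,\dots,4$. It depends only on the first $\eps_t$ of this excursion, which we denote by $\eps^{(k)}$. Its length is at most $M_k(\eps^{(k)})^{-2}$, where $M_k$ depends only on $k$.

Projections are $1$-Lipschitz, so the errors of consecutive words add up. Suppose an actual sequence $(x_n)$ follows all the excursions with total error at most $1/100$. By Lemma~\ref{lemma2}(ii), $\la x_n,w^*\ra/|w^*|$ is then infinitely often at most $0.01$ and infinitely often at least $0.24$. Such a sequence does not converge weakly.

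\begin{theorem}\label{theorem2}
Let $K\ge4$.
\begin{itemize}
\item[(i)] For every function $\phi(m)=o(m)$ there is a bad order such that $\#\{n<m:\ell(n)=K\}\ge\phi(m)$ for all large $m$.
\item[(ii)] The bad orders form a residual subset of $\{1,\dots,K\}^\NN$.
\end{itemize}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lemma2} with (A). Let $Z$ be the closed convex cone generated by the states. Put $A_j=B_j$ for $j\le4$ and $A_j=B_4$ for $j>4$.

If $z\in A$, then $z\in Z$ and $\la h_t,z\ra\le0$ for all $t$. Suppose $\la y,z\ra=a>0$ for some state $y$. Then Lemma~\ref{lemma2}(iv) gives $\la e_k',z\ra\ge a$ for all large $k$, which is impossible. So $\la y,z\ra\le0$ for all $y\in Z$, and $z=0$.

Let $x_0=e_1$ and consider the order $U_1\Omega_1U_2\Omega_2\dots$, where $U_k$ is an arbitrary word of length $T_k$. By Lemma~\ref{lemma2}(iii), $\dist(e_k,A_j)\le\eps^{(k)}$ for all $j$. Since $-d^2+2d\rho\le\rho^2$, the inequality (\ref{key}) shows that $U_k$ moves $e_k$ by at most $\eps^{(k)}\sqrt{T_k}$. If $\eps^{(k)}\le\delta_k/\sqrt{T_k}$ for all $k$, then the total error is at most $3\sum\delta_k<1/100$, and $(x_n)$ does not converge weakly.

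(i) Let $C_k=M_k\delta_k^{-2}$, let $U_k$ repeat the cycle $1,\dots,K$, and let $\eps^{(k)}=\delta_k/\sqrt{T_k}$. Then $\Omega_k$ has length at most $C_kT_k$. Choose $T_k$ larger than $4K$ and than the length of the order built so far. Take it also so large that (\ref{eps}) holds and that $\phi(m)\le m/(2C_k+4)$ for $m\ge T_k$.

Suppose the time $m$ lies between the ends of $U_k$ and $U_{k+1}$, and $u\ge0$ letters of $U_{k+1}$ have been used. Then $T_k\le m\le(C_k+2)T_k+u$, and
$$
\#\{n<m:\ell(n)=K\}\ge T_k+u-2K\ge\frac{T_k+u}2\ge\phi(m).
$$

(ii) Two players alternately write finite words. When the first has written $U_k$, the second chooses $\eps^{(k)}\le\delta_k/\sqrt{T_k}$ obeying (\ref{eps}) and answers $\Omega_k$. This strategy forces weak divergence. By the Banach--Mazur theorem, a set of sequences which the second player can force is residual. The sequences containing every letter infinitely often form a residual set as well.
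\end{proof}

For $K\ge4$ the bad orders are therefore residual, while by Corollary~\ref{cor1.2} they are negligible for every shift-invariant probability measure.

\section{Orders with short gaps}\label{sec:gaps}

In the orders just constructed, a gap can be longer than all the time that precedes it. To shorten the gaps we must keep the iterates waiting between two excursions, for a time that is enormous compared with the gaps. We do this by many rotations through a right angle, first slower and slower, then faster and faster.

Rotations by products of a few orthogonal projections are due to Paszkiewicz \cite{P}; see also \cite{KM}, \cite{KP}. So is the separate treatment of even and odd rotations. We need such products of almost polynomial length. The next lemma replaces $M$ subspaces by about $\log M$ subspaces at a polynomial cost.

\begin{lemma}\label{lemma4}
Let $V_1,\dots,V_M$ be closed subspaces of a Hilbert space $G$, and let $0<\delta<1$. Let $J_1,\dots,J_M$ be nonempty subsets of $\{1,\dots,k\}$, none of them contained in another. There are closed subspaces $E_1,\dots,E_k$ of a Hilbert space $G'\supset G$ such that the operators $S_t=\prod_{j\in J_t}P_{E_j}$ satisfy
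$$
|(S_t^*S_t)^nz-P_{V_t}z|\le\delta|z|
$$
for all $t$, all $z\in G$ and all $n\ge256k^3M\delta^{-4}$.
\end{lemma}

\begin{proof}
Put $Q_t=I-P_{V_t}$ and $\alpha=\delta/(4k\sqrt M)$. Let $G'$ consist of the pairs $(z,f)$, where $z\in G$ and $f=(f_{t,j})_{t\le M,\,j\in J_t}$ has entries in $G$ with $\sum_{j\in J_t}f_{t,j}=0$ for each $t$. The norm is that of the orthogonal sum. Define
$$
E_j=\{(z,f):f_{t,j}=\alpha Q_tz\text{ whenever }j\in J_t\}.
$$
Fix $t$ and write $T=S_t^*S_t$, so that $0\le T\le I$.

Let $z\in V_t$. For each $s\ne t$ choose $j_s\in J_s\setminus J_t$. Put $f_{s,j}=\alpha Q_sz$ for $j\ne j_s$, and determine $f_{s,j_s}$ from the zero sum. Put $f_{t,j}=0$. Then $(z,f)\in E_j$ for all $j\in J_t$, and $|f|\le\alpha k\sqrt M|z|$. Hence $|T^nz-z|\le2|f|\le\delta|z|/2$.

For any $y=(z,f)\in G'$, the vector $-\alpha Q_tz$ is the average of $f_{t,j}-\alpha Q_tz$ over $j\in J_t$. Each of these expressions is a linear map of $y$, of norm at most $2$, that vanishes on $E_j$. Also, $\dist(y,E_j)$ is at most the sum of the lengths of the steps from $y$ to $S_ty$. Therefore
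$$
\alpha^2|Q_tz|^2\le4\max_{j\in J_t}\dist(y,E_j)^2\le4k(|y|^2-|S_ty|^2)=4k\la(I-T)y,y\ra.
$$
Since $\|(I-T)T^{2n}\|\le1/n$, we get $\|Q_tP_GT^n\|\le(2/\alpha)\sqrt{k/n}\le\delta/2$. Taking adjoints, $|T^nQ_tz|\le\delta|z|/2$ for $z\in G$. It remains to write $z=P_{V_t}z+Q_tz$.
\end{proof}

The errors again add up. So Lemma~\ref{lemma4} translates a word of length $\lambda$ in the $P_{V_t}$ into a word of length at most $2kn\lambda$ in the $P_{E_j}$, with error at most $\lambda\delta$ on the unit ball of $G$.

Let $\log^*q$ be the number of times the logarithm must be applied to bring $q$ down to at most $1$. We write $\Lambda(q)=q^{C^{\log^*q}}$, where the absolute constant $C$ may grow from one occurrence to the next.

\begin{lemma}\label{lemma5}
For any $q\ge5$ closed subspaces of $G$ there are four closed subspaces of a larger Hilbert space with the following property. Each of the $q$ projections is approximated on the unit ball of $G$, within $q^{-4}$, by a word of length at most $\Lambda(q)$ in the four projections.
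\end{lemma}

\begin{proof}
Start with $M=q$ letters and with words of length $\lambda=1$. As long as $M\ge5$, take the least $k$ with $\binom k{\lfloor k/2\rfloor}\ge M$. Then $4\le k<M$ and $k\le2\log_2M+2$. Apply Lemma~\ref{lemma4} with subsets of size $\lfloor k/2\rfloor$ and with $\delta=q^{-5}/\lambda$. This round adds at most $q^{-5}$ to the error and replaces $\lambda$ by at most $q^{30}\lambda^5$. We reach four letters after $O(\log^*q)$ rounds, and in any case after fewer than $q$ rounds.
\end{proof}

\begin{theorem}\label{theorem3}
There is an absolute constant $C$ such that, for every $K\ge5$, some bad order satisfies
$$
\ell(n)\le(\log n)^{C^{\log^*n}}
$$
for all large $n$.
\end{theorem}

\begin{proof}
It suffices to treat $K=5$, since further letters can repeat the fifth one. We use Lemma~\ref{lemma2} with (B).

1. \emph{The schedule.} We shall choose integers $m_k\ge2m_{k-1}$, with $m_1$ large. Between the excursions $k-1$ and $k$ we insert a \emph{chain} of rotations. Each rotation $p$ has an accuracy $q_p$ and a speed $\tau_p$. Along chain $k$, the pairs $(q_p,\tau_p)$ are first
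$$
(m^2,2^{-m}),\qquad m=m_{k-1},\dots,m_k,
$$
and then
$$
(m_k^2,2^{-m}),\qquad m=m_k-1,\ m_k-2,\ \dots,\ \lceil3\log_2m_k\rceil.
$$
Always $\tau_p^2\le q_p^{-3}$. Consecutive rotations of one chain are called \emph{neighbours}. Their accuracies differ by a factor of at most $2$, and so do their speeds. Summing over all chains, we have $\sum_p1/q_p=O(1/m_1)$.

Rotation $p$ is to turn a unit vector $u_p^-$ into a unit vector $u_p^+$, from which the next rotation of the chain starts. Chain $k$ starts at $e_{k-1}'$ and ends at $e_k$. Its intermediate vectors are new orthonormal vectors, which we add to $X$. Let $Z$ be the closed convex cone generated by all states and all $u_p^\pm$.

Let $X_p$ be the plane spanned by $u_p^\pm$, and let $\Pi_p$ be the orthogonal projection onto it. Two different planes are orthogonal unless their rotations are neighbours. For $\nu=1,\dots,q_p$, let $Q_{p,\nu}$ be the projection of $X_p$ onto the line spanned by
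$$
u_p^-\cos\frac{\pi\nu}{2q_p}+u_p^+\sin\frac{\pi\nu}{2q_p}.
$$

2. \emph{The words.} We claim that there are Hilbert spaces $Y_p$, isometric embeddings $\iota_p:X_p\to Y_p$, closed subspaces $E_{p,1},\dots,E_{p,4}\subset Y_p$, and words $W_{p,\nu}$ with the following properties. Each word contains all of the letters $1,\dots,4$ and has length at most $\Lambda(q_p)$. Acting in $Y_p$, and in $Y_{p'}$ for a neighbour $p'$ of $p$, it satisfies
\begin{equation}\label{words}
\|W_{p,\nu}\iota_p-\iota_pQ_{p,\nu}\|\le q_p^{-3},\qquad\|W_{p,\nu}\iota_{p'}-\iota_{p'}\|\le q_p^{-3}.
\end{equation}

To see this, apply Lemma~\ref{lemma5} to the $q_p$ lines in a copy of $X_p$. Label the four resulting subspaces $1,\dots,4$ or $5,\dots,8$, according to the parity of the position of $p$ in its chain. Let the other four labels denote the whole space. The words of $p$ now act as the identity in the spaces of its neighbours.

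We return from eight letters to four by two more rounds of Lemma~\ref{lemma4}, using the same sets $J_t$ for all $p$. In the second round, six letters are coded by the six pairs from $\{1,\dots,4\}$. In the first, the eight letters are coded by triples of such pairs that cover $\{1,\dots,4\}$; there are $16$ such triples.

In each round we take $\delta=q_p^{-5}/\lambda_p$ in the space of $p$, where $\lambda_p$ bounds the current lengths of the words of $p$ and of its neighbours. We translate the words of $p$ with the least exponent $n$ that is admissible for $p$ and for its neighbours. For large $m_1$ this gives (\ref{words}). The final lengths are polynomial in the initial lengths and the accuracies of the rotations within distance $4$ of $p$. These accuracies are at most $2q_p$, so the claim follows.

3. \emph{The cones.} Let $Y=\bigoplus_pY_p$ and $H=(X\oplus\RR)\oplus Y$. Define $F:X\to Y$ by $F\xi=\sum_p\tau_p\iota_p\Pi_p\xi$. The operator $F^*F=\sum_p\tau_p^2\Pi_p$ is bounded, and the $u_p^\pm$ are eigenvectors of it. Put
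$$
A_j=B_j\oplus\bigoplus_pE_{p,j}\quad(j\le4),\qquad A_5=\{\xi+F\xi:\xi\in X\}.
$$

Suppose $\xi+F\xi\in A$. Then every word fixes $\iota_p\Pi_p\xi$. By (\ref{words}), $\Pi_p\xi$ lies within $q_p^{-3}|\Pi_p\xi|$ of each of the $q_p$ lines, so $\Pi_p\xi=0$. Thus $\xi$ is orthogonal to all $u_p^\pm$, and in particular to all $e_k'$. By Lemma~\ref{lemma2}(iv), $\la y,\xi\ra\le0$ for all $y\in Z$. Since $\xi\in Z$, we conclude that $A=\{0\}$.

4. \emph{One rotation.} A \emph{period} is the word $W=W_{p,\nu}$ followed by the letter $5$. Let $\xi$, $|\xi|\le1$, be a nonnegative combination of $u_p^-$ and $u_p^+$. Suppose first that $p$ is not the last rotation of its chain. Then $\xi\in B_1\cap\dots\cap B_4$, by Lemma~\ref{lemma2}(iii) and (B). So the period takes $\xi+F\xi$ to $\zeta+F\zeta$, where
$$
\zeta=(I+F^*F)^{-1}(\xi+F^*WF\xi)=\xi-(I+F^*F)^{-1}F^*(I-W)F\xi.
$$
Only $p$ and its neighbours contribute to $F\xi$. The operator $(I+F^*F)^{-1}$ has norm at most $1$, and on $X_p$ it differs from $I$ by at most $5\tau_p^2$. By (\ref{words}),
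\begin{equation}\label{period}
\zeta=\xi-\tau_p^2(I-Q_{p,\nu})\xi+O(\tau_p^2q_p^{-3}),
\end{equation}
with an absolute constant.

The main term of (\ref{period}) lies on the segment $[\xi,Q_{p,\nu}\xi]$, so (\ref{period}) applies to it in turn. Repeating the period $q_p\tau_p^{-2}$ times therefore replaces $\xi$ by $Q_{p,\nu}\xi$, with error $O(q_p^{-2}+e^{-q_p})$. We do this for $\nu=1,\dots,q_p$. As $\cos^q(\pi/2q)=1-O(1/q)$, the resulting word takes $u_p^-+Fu_p^-$ to within $O(1/q_p)$ of $u_p^++Fu_p^+$.

For the last rotation of chain $k$, Lemma~\ref{lemma2}(iii) gives only $\dist(\xi,B_j)\le\eps^{(k)}$. If this rotation has $T_k$ letters, its error grows by at most $T_k\eps^{(k)}$. Here $q_p=m_k^2$ and $\tau_p^{-2}\le4q_p^3$, so $T_k\le\Lambda(m_k^2)$.

5. \emph{The order.} Start at $x_0=e_1$ and apply $\Omega_1$, chain $2$, $\Omega_2$, chain $3$, and so on. Put $\eps^{(1)}=1$. For $k\ge2$, let $\eps^{(k)}$ be the largest number that obeys (\ref{eps}) and does not exceed $\delta_k/T_k$. The length of $\Omega_k$ is then at most $M_k'T_k^2$, where $M_k'$ depends only on $k$ and on $m_1,\dots,m_{k-1}$. Choose $m_k\ge M_k'$. Then $\Omega_k$ has length at most $\Lambda(m_k^2)$.

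The word $\Omega_k$ does not contain the letter $5$, so on $X\oplus\RR$ it acts as in Lemma~\ref{lemma3}. Passing between a chain and an excursion costs $|Fe_k|$ or $|Fe_k'|$. This is at most $1/q_p$ for the adjacent rotation $p$. The total error is thus at most $3\sum\delta_k+O(1/m_1)$, which is less than $1/100$ for large $m_1$. Hence the order is bad.

It remains to estimate the gaps. Let a large time $n$ fall within a rotation of accuracy $q=m^2$, or within an excursion that directly follows such a rotation. Some rotation of speed at most $2^{1-m}$ has already been completed. So $n\ge4^{m-1}$, and $q\le\log^2n$. Every period contains all five letters. Therefore $\ell(n)$ is at most the total length of two periods and one excursion, that is, $\ell(n)\le\Lambda(q)$. This is the required bound.
\end{proof}

Corollary~\ref{cor1.1}(ii) and Theorem~\ref{theorem3} leave the following question open.

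\begin{problem}\label{problem2}
Is there a bad order with $\ell(n)=O(\log^pn)$ for some fixed $p$?
\end{problem}

\end{document}
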